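# Knowing How with Shared Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Li and Wang's multi-agent logic of knowing how, each agent has a set of actions, and these sets may overlap. We ask what the logic can tell about the overlap. Assuming perfect recall and a finite set of at least two agents, we answer this for every Boolean constraint on the action sets that forces none of them to be empty. Over finite models, no such constraint changes the logic. Over finite deterministic models, the logic detects exactly the inclusions $A_i\subseteq A_j$ that the constraint implies. For these models we give a complete axiomatization under each constraint and show that satisfiability is PSPACE-complete. Once a single inclusion between distinct agents is implied, this logic has no finite axiomatization with the usual rules, and none of bounded modal depth.

## 1 Introduction

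Planning-based logics of know-how read $\mathsf{Kh}_i\varphi$ as saying that agent $i$ has a plan which she knows will bring about $\varphi$ [4, 9]. In *Knowing How to Plan* [8], Li and Wang bring knowledge-based plans to a multi-agent setting, so that one agent can plan for what another will know how to do. Each agent $i$ has her own set $A_i$ of actions, and an action may belong to several agents. They axiomatize the logic over finite models with perfect recall by a system $\mathbb{SLKHC}$.

No axiom of $\mathbb{SLKHC}$ mentions two agents. Yet in applications the action sets are usually related. Identical robots have the same actions, a supervisor can do whatever a trainee can, and every task of one employee may be covered by one of two colleagues. In this paper we determine which of these relations affect the logic, and how.

### 1.1 Sharing actions

One might expect $A_1\subseteq A_2$ to validate $\mathsf{Kh}_1p\to\mathsf{Kh}_2p$. It does not, since agent 2 may lack the information needed to choose an action. Its effect is on higher-order planning: it limits how agent 1 can manipulate the know-how of agent 2.

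**Example 1.** A door is open in state $s$, the only state where $p$ holds. In states $t$ and $t'$ it is locked, with two different combinations. Agent 1 can tell all three states apart, while agent 2 confuses $t$ and $t'$. Both agents have the two unlocking actions, which lead from $t$ to $s$ and from $t'$ to $s$ respectively. Only agent 1 has the locking action, which leads from $s$ to $t$.

The formula $\alpha=\mathsf K_1\mathsf{Kh}_2p$ holds only at $s$. Agent 1 can make it false and then true again as often as she likes. So the following formula fails at $s$:
$$\alpha\to\mathsf{Kh}_1\big(\alpha\land\neg\mathsf{Kh}_1(\neg\alpha\land\mathsf{Kh}_1\alpha)\big).\tag{1}$$

Giving the locking action to agent 2 would violate perfect recall, because he could then infer the combination. We can repair this by letting the action choose between $t$ and $t'$ nondeterministically. Then $A_1=A_2$, and (1) still fails. However, we will see that (1) holds in every finite *deterministic* model with perfect recall in which $A_1\subseteq A_2$.

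We describe a constraint on the action sets by a *sharing pattern*, which lists the groups that may own an action. Our results, all under perfect recall, are as follows.

- Over finite models, every pattern gives the logic $\mathbb{SLKHC}$. The same holds over deterministic models with finitely many belief states (Theorem 8).
- Over finite deterministic models, we give a complete axiomatization for every pattern (Theorem 18). Satisfiability is always PSPACE-complete (Theorem 20).
- Over these models, two patterns have the same logic iff they imply the same inclusions $A_i\subseteq A_j$ (Corollary 19). For example, $A_1\subseteq A_2$ changes the logic, while $A_1\subseteq A_2\cup A_3$ does not.
- Over these models, the logic is finitely axiomatizable with the rules of $\mathbb{SLKHC}$ iff the pattern implies no inclusion between distinct agents (Theorem 22).

### 1.2 Related work

The closest work is [8], together with the single-agent axiomatization in [4] and Li's PSPACE tableau for its multi-agent version [7]. None of these constrains the overlap of the action sets, and the countermodels in [7, 8] give the agents disjoint sets. We take from [7] the idea of pairing a goal $\mathsf K_i\varphi$ with a single prohibition $\neg\mathsf{Kh}_i\psi$. That tableau may meet such a requirement by looping back, a step that is not generally available in finite deterministic models.

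The logics in [11, 13] relate the know-how of different groups by means of group modalities. We keep the individual modalities. The recent NP-completeness result in [1] concerns a different, global modality based on linear plans.

Deterministic planning under partial observability was studied by Littman [10] and Bonet [2]. Bonet's Theorem 1 shows that belief states cannot grow along an execution, and cannot branch while their size stays constant. Lemma 10 extends this counting argument to the joint epistemic structure of several agents.

Our axiom has the shape of Grzegorczyk's axiom, familiar from the modal logic of finite partial orders. The way we use it in Lemma 15 resembles the anti-exchange law of convex geometries [3], whose conditional logic is studied in [12]. Placing several labellings on one tree is an idea from products of modal logics [5].

**Structure of the paper.** Section 2 recalls the framework. Section 3 introduces sharing patterns and locates their semantic effect. Section 4 gives the axiomatization and the complexity bound. Section 5 settles finite axiomatizability, and Section 6 concludes.

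## 2 Preliminaries

Fix a finite set $I$ of at least two agents and a countably infinite set of propositional letters. Definitions 2–4 follow [8].

**Definition 2 (Languages).** The language $\mathsf{ELKh}$ is given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\land\varphi)\mid\mathsf K_i\varphi\mid\mathsf{Kh}_i\varphi.$$
The language $\mathsf{EAL}$ has action modalities $[a]$ in place of $\mathsf{Kh}_i$. We write $\bot$ for $\neg\top$ and $\hat{\mathsf K}_i$ for $\neg\mathsf K_i\neg$. Modal depth counts both $\mathsf K_i$ and $\mathsf{Kh}_i$.

**Definition 3 (Model).** A model consists of a nonempty set $W$ of states, an equivalence relation $\sim_i$ and a set $A_i$ of actions for each agent, a relation $Q(a)\subseteq W\times W$ for each $a\in\bigcup_iA_i$, and a valuation. The classes $[s]^i$ of $\sim_i$ are the *$i$-belief states*.

The model has *perfect recall* if, for every $i$ and $a\in A_i$, the image of each $i$-belief state under $Q(a)$ is a possibly empty union of $i$-belief states. It is *deterministic* if each $Q(a)$ is a partial function.

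This condition of perfect recall is a restatement of the one in [8]. **From now on, all models are required to have perfect recall.**

**Definition 4 (Plans and semantics).** The connectives, $\mathsf K_i$ and $[a]$ have their usual Kripke semantics. The plans of agent $i$ are given by
$$\pi::=\epsilon\mid a\mid(\pi;\pi)\mid\texttt{if }\mathsf K_i\chi\texttt{ then }\pi\texttt{ else }\pi\qquad(a\in A_i,\ \chi\in\mathsf{EAL}).$$
A plan is *strongly executable* at $s$ if no execution from $s$ calls an action at a state where that action has no successor. The formula $\mathsf{Kh}_i\varphi$ holds at $s$ iff some plan of $i$ is strongly executable throughout $[s]^i$ and all its executions from $[s]^i$ end in $\varphi$-states.

Suppose that $a\in A_i$ has a successor at every state of an $i$-belief state $B$. Let $E$ be the set of $i$-belief states that make up the image of $B$. We call $B\to E$ an *$i$-move*, and the members of $E$ its *outcomes*. A set $X$ of $i$-belief states is *closed* if $B\in X$ whenever there is an $i$-move $B\to E$ with $E\subseteq X$. Let $\mathrm{cl}_i(X)$ be the least closed superset of $X$.

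For finite models, the next lemma restates the reduction to strong planning in [8, Section 4]. We need it for a slightly larger class.

**Lemma 5.** *In a model with finitely many belief states, $\mathsf{Kh}_i\varphi$ holds at $s$ iff $[s]^i\in\mathrm{cl}_i(\{B\mid\mathsf K_i\varphi\text{ holds on }B\})$.*

*Proof.* An induction on $\pi$ shows that if $\pi$ is strongly executable on $B$, then its end states form a union of $i$-belief states whose closure contains $B$. This gives the direction from left to right.

We prove the converse by induction on formulas, together with the claim that each $\mathsf{ELKh}$-formula $\varphi$ is equivalent in the model to an $\mathsf{EAL}$-formula $\varphi^*$. Define
$$[\![\epsilon]\!]\chi=\chi,\qquad[\![a]\!]\chi=\neg[a]\bot\land[a]\chi,\qquad[\![\pi;\pi']\!]\chi=[\![\pi]\!][\![\pi']\!]\chi,$$
and treat conditionals by a Boolean case distinction on the test. Then $\mathsf K_i[\![\pi]\!]\varphi^*$ says that $\pi$ witnesses $\mathsf{Kh}_i\varphi$.

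Suppose $a$ gives a move from $B$ whose outcomes have witnesses $\pi_1,\dots,\pi_r$. Then $B$ has the following witness: do $a$, then run the first $\pi_l$ for which $\mathsf K_i[\![\pi_l]\!]\varphi^*$ holds. So the belief states satisfying $\mathsf{Kh}_i\varphi$ form a closed set. By the empty plan, this set includes those satisfying $\mathsf K_i\varphi$. Finally, $\mathsf{Kh}_i\varphi$ is equivalent in the model to a finite disjunction of formulas $\mathsf K_i[\![\pi]\!]\varphi^*$. ∎

The system $\mathbb{SLKHC}$ consists of propositional logic, the S5 axioms for each $\mathsf K_i$, and the axioms below.

| Name | Axiom |
|---|---|
| `AxKtoKh` | $\mathsf K_ip\to\mathsf{Kh}_ip$ |
| `AxKhtoKhK` | $\mathsf{Kh}_ip\to\mathsf{Kh}_i\mathsf K_ip$ |
| `AxKhtoKKh` | $\mathsf{Kh}_ip\to\mathsf K_i\mathsf{Kh}_ip$ |
| `AxKhKh` | $\mathsf{Kh}_i\mathsf{Kh}_ip\to\mathsf{Kh}_ip$ |
| `AxKhbot` | $\neg\mathsf{Kh}_i\bot$ |

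Its rules are modus ponens, necessitation for $\mathsf K_i$, uniform substitution, and monotonicity: from $\varphi\to\psi$ infer $\mathsf{Kh}_i\varphi\to\mathsf{Kh}_i\psi$. All axiomatizations in this paper use these rules.

**Theorem 6** ([8, Section 5]). *$\mathbb{SLKHC}$ is sound and complete over finite models.*

More generally, the system is sound whenever $\mathsf{Kh}_i$ is interpreted by the clause of Lemma 5, with $\mathrm{cl}_i$ any extensive, monotone and idempotent operator that preserves $\emptyset$. These four properties give `AxKtoKh`, monotonicity, `AxKhKh` and `AxKhbot` respectively. The other two axioms follow from the form of the clause.

Call $\beta$ *$i$-determined* if $\beta\leftrightarrow\mathsf K_i\beta$ is derivable. All Boolean combinations of formulas $\mathsf K_i\varphi$ and $\mathsf{Kh}_i\varphi$ are $i$-determined. For $i$-determined $\beta$ and any $\theta$, S5 gives $\mathsf K_i(\theta\lor\beta)\leftrightarrow(\mathsf K_i\theta\lor\beta)$.

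## 3 Sharing patterns

**Definition 7 (Sharing pattern).** A *pattern* is a family $\mathcal G$ of nonempty subsets of $I$ whose union is $I$. A model *obeys* $\mathcal G$ if, for each action $a$, its set of *owners* $\{i\mid a\in A_i\}$ belongs to $\mathcal G$. We write $\mathrm{FD}(\mathcal G)$ for the class of finite deterministic models that obey $\mathcal G$.

Let $i\preceq j$ iff every member of $\mathcal G$ that contains $i$ also contains $j$. Put ${\uparrow}i=\{j\mid i\preceq j\}$.

A pattern says which regions of the Venn diagram of the sets $A_i$ may be inhabited. It can therefore express any system of inclusions between Boolean combinations of these sets, provided that no $A_i$ is forced to be empty. The preorder $\preceq$ records the inclusions $A_i\subseteq A_j$ that follow.

We first show that neither finiteness nor determinism reveals the pattern when assumed alone.

**Theorem 8.** *For every pattern $\mathcal G$, the system $\mathbb{SLKHC}$ is sound and complete over each of the following classes:*

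1. *the finite models that obey $\mathcal G$;*
2. *the deterministic models that obey $\mathcal G$ and have finitely many belief states.*

*Proof.* Soundness follows from Lemma 5. For completeness, Theorem 6 gives each consistent formula a finite model $\mathcal M$, with state set $W$.

(1) Take the states $(s,b,e)\in W\times\{0,1\}^I\times\{0,1\}$, each with the valuation of $s$. Let $(s,b,e)\sim_j(s',b',e')$ iff $s\sim_js'$ and $b_j=b'_j$.

For each $i$-move $B\to E$ of $\mathcal M$ and each new $i$-belief state $B'$ over $B$, introduce an action owned by some member of $\mathcal G$ that contains $i$. From a state in $B'$, it leads to all states over $\bigcup E$. From a state outside $B'$, it leads to all states if $e=0$, and to none if $e=1$.

Every belief state other than $B'$, of any agent, contains states outside $B'$ with both values of $e$. So its image is the whole model, and the action gives no move from it. Thus perfect recall holds. The moves from $B'$ are exactly the moves from $B$, with each outcome replaced by all its copies. Hence $\mathrm{cl}_i$ commutes with taking preimages under the projection to $W$. By Lemma 5 and induction, the projection preserves truth.

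(2) We use the familiar device of storing nondeterministic choices in a hidden variable. Multiply the model from (1) by $\mathbb N$, letting the epistemic relations and the valuation ignore the new coordinate. If $s$ has $a$-successors $t_0,\dots,t_{r-1}$ with $r\ge1$, let $a$ send $(s,x)$ to $(t_{x\bmod r},\lfloor x/r\rfloor)$. The image of $\{s\}\times\mathbb N$ is then $\{t_0,\dots,t_{r-1}\}\times\mathbb N$. So perfect recall and the moves are unchanged, and by Lemma 5 so is truth. ∎

When the two assumptions are combined, an inclusion has consequences for formulas of the following kind.

**Definition 9 (Ability formula).** For $G\subseteq I$, the *$G$-ability formulas* are given by
$$\rho::=\mathsf{Kh}_j\varphi\mid\neg\rho\mid(\rho\land\rho)\mid\mathsf K_j\rho\qquad(j\in G,\ \varphi\in\mathsf{ELKh}).$$
The *span* of $\rho$ is the nesting depth of the $\mathsf K$-operators that lie outside all $\mathsf{Kh}$-operators.

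For $i$-belief states, write $B\leadsto B'$ if $B'$ is an outcome of some $i$-move from $B$.

**Lemma 10.** *Consider a finite deterministic model. Let $i\in G$, and suppose that $A_i\subseteq A_j$ for all $j\in G$. If $B_0\leadsto B_1\leadsto\dots\leadsto B_r=B_0$ and $\rho$ is a $G$-ability formula, then $\mathsf K_i\rho$ has the same truth value on all $B_k$.*

*Proof.* Let $a_k$ be the action used at $B_k$. Let $F_k$ be the connected component of $\bigcup_{j\in G}\sim_j$ that contains $B_k$. We count three things around the cycle.

*States.* Some state of $F_{k+1}$ lies in $a_k(F_k)$. Every $j\in G$ owns $a_k$, so by perfect recall $a_k(F_k)$ is closed under $\sim_j$. Hence $F_{k+1}\subseteq a_k(F_k)$, and determinism gives $|F_{k+1}|\le|F_k|$. On a cycle these inequalities must all be equalities. So $a_k$ restricts to a bijection $F_k\to F_{k+1}$.

*Related pairs.* Let $j\in G$ and $s,t\in F_k$ with $a_k(s)\sim_ja_k(t)$. Perfect recall gives $s'\sim_js$ with $a_k(s')=a_k(t)$, and injectivity gives $s'=t$. So the bijection reflects $\sim_j$, and $F_{k+1}$ has at most as many $\sim_j$-pairs as $F_k$. Again equality holds. Hence the bijection also preserves $\sim_j$.

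*States with a given ability.* For $j\in G$ and $s\in F_k$, it follows that $[s]^j\to\{[a_k(s)]^j\}$ is a $j$-move. So if $\mathsf{Kh}_j\varphi$ holds at $a_k(s)$, it holds at $s$. The number of states satisfying $\mathsf{Kh}_j\varphi$ therefore does not increase from $F_k$ to $F_{k+1}$. It is thus constant, which gives the converse implication.

By induction, $s$ and $a_k(s)$ satisfy the same $G$-ability formulas. The lemma follows, since $B_{k+1}=a_k(B_k)$. ∎

## 4 Axiomatization

Fix a pattern $\mathcal G$ with preorder $\preceq$. When $i$ and $\theta$ are given, we abbreviate $\mathsf{Kh}_i(\theta\lor\chi)$ as $\Diamond\chi$.

**Definition 11 (Proof system).** Let
$$\mathrm{Grz}_i(\alpha,\theta)\ :=\ \alpha\to\Diamond\big(\alpha\land\neg\Diamond(\neg\alpha\land\Diamond\alpha)\big).$$
The system $\mathbb S(\preceq)$ extends $\mathbb{SLKHC}$ with all formulas $\mathrm{Grz}_i(\mathsf K_i\rho,\theta)$, where $\rho$ is an ${\uparrow}i$-ability formula and $\theta$ is arbitrary. The subsystem $\mathbb S_m(\preceq)$ allows only $\rho$ of span at most $m$.

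Up to equivalence, formula (1) is $\mathrm{Grz}_1(\mathsf K_1\mathsf{Kh}_2p,\bot)$.

**Theorem 12 (Soundness).** *$\mathbb S(\preceq)$ is sound over the finite deterministic models in which $i\preceq j$ implies $A_i\subseteq A_j$. In particular, it is sound over $\mathrm{FD}(\mathcal G)$.*

*Proof.* Only the new axioms need checking. Let $\alpha=\mathsf K_i\rho$, and let $H$ be the set of $i$-belief states satisfying the consequent of $\mathrm{Grz}_i(\alpha,\theta)$. This set is closed. It contains all belief states satisfying $\mathsf K_i\theta$ and all satisfying $\alpha\land\neg\Diamond(\neg\alpha\land\Diamond\alpha)$.

Let $\beta$ be $i$-determined. Consider the belief states that either lie in $H$ or have a $\leadsto$-path, possibly empty, to a $\beta$-belief state outside $H$. They form a closed set containing all belief states that satisfy $\mathsf K_i(\theta\lor\beta)$. By Lemma 5, every $B\notin H$ satisfying $\Diamond\beta$ therefore has such a path.

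Now suppose that $B\notin H$ satisfies $\alpha$. Then $B$ satisfies $\Diamond(\neg\alpha\land\Diamond\alpha)$. So it has a path to some $B'\notin H$ satisfying $\neg\alpha\land\Diamond\alpha$. In turn, $B'$ has a path to some $B''\notin H$ satisfying $\alpha$. Repeating this in a finite model produces a cycle on which $\alpha$ takes both truth values. This contradicts Lemma 10 with $G={\uparrow}i$. ∎

For completeness we build a model in stages. Each stage adds a piece whose actions either cycle inside the piece or lead to earlier stages. We first describe the pieces, and then use the axioms to show that there are enough of them.

### 4.1 From scenes to models

Fix a formula $\varphi_0$. Let $\Sigma$ be the least subformula-closed set containing $\varphi_0$ and all $\mathsf{Kh}_i\bot$. Let $n=|\Sigma|$, and let $m\ge1$ be the greatest modal depth in $\Sigma$. We write $\Sigma_d$ for the set of members of depth at most $d$.

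A *demand* is a formula $\mathsf K_i\varphi\land\neg\mathsf{Kh}_i\psi$ with $\mathsf{Kh}_i\varphi,\mathsf{Kh}_i\psi\in\Sigma$. Its *level* is the larger of the modal depths of $\varphi$ and $\psi$. There are at most $n^2$ demands, all of level below $m$.

A *label* is a partial function $\Sigma\to\{0,1\}$. It *affirms* the formulas with value 1 and *denies* those with value 0. It must not deny $\top$. If it is defined on a negation or a conjunction, it must be defined on the immediate subformulas and respect the truth table.

**Definition 13 (Scene).** An *$i$-scene* consists of:

- a nonempty set $C$ of at most $n$ *layers*;
- a rooted tree $T$ whose edges are marked by agents;
- a label $\lambda(c,x)$ for each $c\in C$ and $x\in T$.

Consecutive edges on a branch have different marks. The height of $T$ is at most $m+2$, and each node has at most $n^2$ $j$-children for each $j$. The *core* consists of the nodes whose path from the root has only marks in ${\uparrow}i$. Each core node must have a $j$-child for every $j\notin{\uparrow}i$.

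A *$j$-cell* is a class of the equivalence relation generated by the $j$-edges. It consists of a *top* node and its $j$-children. For a $j$-cell $X$, the sets $\{c\}\times X$ are *$j$-rows*. If $X$ lies inside the core, which implies $j\in{\uparrow}i$, its rows together form one *$j$-block*. Otherwise each of its rows is a $j$-block by itself.

Given a set $R$ of demands, the scene is *$R$-correct* if the following hold for every agent $j$.

- **(S1)** If a $j$-row affirms $\mathsf K_j\chi$ somewhere, it affirms $\chi$ everywhere. If it denies $\mathsf K_j\chi$ somewhere, it denies $\chi$ somewhere.
- **(S2)** If a $j$-block denies $\mathsf{Kh}_j\psi$ somewhere, each of its rows denies $\psi$ somewhere.
- **(S3)** If a $j$-block affirms $\mathsf{Kh}_j\varphi$ somewhere, then either one of its rows affirms $\varphi$ everywhere, or $R$ contains $\mathsf K_j\varphi\land\neg\mathsf{Kh}_j\psi$ for $\psi=\bot$ and for every $\psi$ such that $\mathsf{Kh}_j\psi$ is denied in the block.

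The scene *displays* the demand $\mathsf K_i\varphi\land\neg\mathsf{Kh}_i\psi$ if some row over the $i$-cell of the root affirms $\varphi$ everywhere and denies $\mathsf{Kh}_i\psi$ at the root.

**Lemma 14 (Extension).** *Let $\mathcal M\in\mathrm{FD}(\mathcal G)$ satisfy each demand in $R$ at some state, and let an $R$-correct $i$-scene be given. Then $\mathcal M$ extends to a model in $\mathrm{FD}(\mathcal G)$, with new states lying over each pair $(c,x)$, such that:*

1. *truth at the old states is unchanged;*
2. *at each state over $(c,x)$, the formulas affirmed by $\lambda(c,x)$ are true and those denied are false;*
3. *each displayed demand is true at some state.*

*Proof.* **States.** List the members of $\mathcal G$ that contain $i$ as $G^0,\dots,G^{h-1}$, with indices read modulo $h$. Their intersection is ${\uparrow}i$. For $j\notin{\uparrow}i$ we may therefore define
$$w_j(k)=1+\min\{t\ge0\mid j\notin G^{k+t}\}.$$
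Note that $w_j(k)=w_j(k+1)+1$ whenever $j\in G^k$.

For a node $x$ outside the core, let $f(x)$ be the first mark outside ${\uparrow}i$ on the path from the root to $x$, and put $w_x=w_{f(x)}$. For a core node, put $w_x(k)=1$.

Let $W$ be the old state set. The new states over $(c,x)$ are the tuples
$$(c,x,k,r,b,v)\quad\text{with}\quad k\in\mathbb Z_h,\quad1\le r\le w_x(k),\quad b\in\{0,1\}^I,\quad v\in W\cup\{*\}.$$
A letter is true at such a state iff $\lambda(c,x)$ affirms it. Two new states are $\sim_j$-related iff they agree on $c$, $k$ and $b_j$ and their nodes lie in the same $j$-cell. Thus each new $j$-belief state lies over a $j$-row and contains states over every member of that row.

No new state is epistemically related to an old one. Old actions are undefined at new states, and new actions will be undefined at old states. Once perfect recall is checked, (1) follows from Lemma 5.

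**Switches.** For $c,c'\in C$ and $k\in\mathbb Z_h$, introduce an action owned by $G^k$ that maps
$$(c,x,k,r,b,v)\ \mapsto\ (c',x,k+1,r,b,v).$$
It is defined when $x$ is in the core, and also when $f(x)\in G^k$ and $r\le w_x(k+1)$. It is undefined elsewhere.

Let $j\in G^k$, and let $B$ be a $j$-belief state with coordinates $c,k$ over a cell $X$. All other $j$-belief states have empty image. Let $B'$ be the $j$-belief state over $X$ with coordinates $c',k+1$ and the same $b_j$. The non-core nodes of $X$, if any, have a common value $l$ of $f$. Moreover, $l=j$ if $X$ also contains a core node. There are three cases.

- If $X$ lies inside the core, the switch is defined throughout $B$ and maps it onto $B'$.
- If $l\in G^k$, the image of $B$ is again $B'$. The switch gives no move from $B$, since it is undefined at non-core nodes when $r=w_x(k)$.
- If $l\notin G^k$, then $X$ has no core node, and the image is empty.

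So the switches respect perfect recall. Their moves have a single outcome and stay within a block. From any belief state over a block, every other row of that block can be reached by one such move.

**Exits.** Suppose that a $j$-block affirms $\mathsf{Kh}_j\varphi$ and none of its rows affirms $\varphi$ everywhere. Let $Y\subseteq W$ be the set of old states satisfying $\mathsf K_j\varphi$. It is nonempty by (S3), so we can choose a surjection $g:W\cup\{*\}\to Y$.

For each $j$-belief state $B$ over the block, introduce an action owned by some member of $\mathcal G$ that contains $j$. It sends a state in $B$ with last coordinate $v$ to $g(v)$. It sends a new state outside $B$ with last coordinate $v\ne*$ to $v$. It is undefined elsewhere.

The image of $B$ is $Y$, a union of $j$-belief states. Every other new belief state, of any agent, contains states outside $B$ with all possible last coordinates. For agents other than $j$, this is because $b_j$ varies within the belief state. So its image is $W$, and the exit gives no move from it. Thus the exit respects perfect recall and gives exactly one move, from $B$ to the old $j$-belief states satisfying $\mathsf K_j\varphi$.

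The resulting model is finite and deterministic, and it obeys $\mathcal G$.

**Truth.** We prove (2) by induction on formulas. The atomic and Boolean cases are immediate, and (S1) handles $\mathsf K_j$.

Suppose $\mathsf{Kh}_j\varphi$ is affirmed. If some row of the block affirms $\varphi$ everywhere, the empty plan or a switch is a witness, by the induction hypothesis. Otherwise an exit is a witness.

Suppose $\mathsf{Kh}_j\psi$ is denied. Let $Z$ consist of the $j$-belief states over the block and the old $j$-belief states where $\mathsf{Kh}_j\psi$ fails. No member of $Z$ satisfies $\mathsf K_j\psi$; for the new members, this follows from (S2) and the induction hypothesis. Every $j$-move from a member of $Z$ has an outcome in $Z$. This holds for old moves by Lemma 5, for switches because they stay in the block, and for exits by (S3) and the assumption on $\mathcal M$. So the complement of $Z$ is closed, and by Lemma 5, $\mathsf{Kh}_j\psi$ fails throughout $Z$.

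Finally, (3) follows from (2). ∎

Let $R_0=\emptyset$, and obtain $R_{t+1}$ from $R_t$ by adding all demands displayed by $R_t$-correct scenes. The sequence reaches a limit $R^*$ within $n^2$ steps. Start from a one-state model without actions and apply Lemma 14 once for each added demand. This yields a model in $\mathrm{FD}(\mathcal G)$ in which every demand in $R^*$ is true somewhere.

### 4.2 From consistent formulas to scenes

In Lemmas 15–17, derivability and consistency refer to $\mathbb S_m(\preceq)$. We write $\beta\vdash\gamma$ if $\beta\to\gamma$ is derivable. For maximal consistent sets (MCSs), let $\Theta\sim_j\Theta'$ mean that they contain the same $\mathsf K_j$-formulas. As usual in S5, $\mathsf K_j\chi\in\Theta$ iff $\chi\in\Theta'$ for all $\Theta'\sim_j\Theta$.

Given an agent $i$, let $\Lambda_0$ be the Boolean closure of $\{\mathsf{Kh}_j\chi\in\Sigma\mid j\in{\uparrow}i\}$. Let $\Lambda_{k+1}$ be the Boolean closure of $\Lambda_k$ together with the sets $\mathsf K_j\Lambda_k=\{\mathsf K_j\rho\mid\rho\in\Lambda_k\}$ for $j\in{\uparrow}i$. Each $\Lambda_k$ is finite up to provable equivalence, and we work with representatives.

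An *$i$-profile* is a consistent conjunction that contains exactly one of $\mathsf K_i\rho$ and $\neg\mathsf K_i\rho$ for each $\rho\in\Lambda_{m-1}$. Profiles are pairwise incompatible, and their disjunction is derivable. Each is an $i$-determined ${\uparrow}i$-ability formula of span at most $m$, and each decides every $\mathsf{Kh}_i\chi\in\Sigma$.

We will use two facts.

**(F1)** If $\mathsf{Kh}_j\varphi\land\neg\mathsf{Kh}_j\psi$ is consistent, so is $\mathsf K_j\varphi\land\neg\mathsf{Kh}_j\psi$. Otherwise $\mathsf{Kh}_j\varphi\vdash\mathsf{Kh}_j\mathsf K_j\varphi\vdash\mathsf{Kh}_j\mathsf{Kh}_j\psi\vdash\mathsf{Kh}_j\psi$.

**(F2)** If $\Theta$ and $\Theta'$ agree on $\mathsf K_j\Lambda_k$ and $\Xi\sim_j\Theta$, then some $\Xi'\sim_j\Theta'$ agrees with $\Xi$ on $\Lambda_k$. Indeed, let $\rho$ be the conjunction of $\Xi\cap\Lambda_k$. Then $\mathsf K_j\neg\rho$ is not in $\Theta$, and hence not in $\Theta'$.

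The new axioms are used only in the following lemma.

**Lemma 15.** *Let $\sigma_1,\dots,\sigma_t$ be distinct $i$-profiles and let $\theta$ be any formula. If $\sigma_k\vdash\mathsf{Kh}_i(\theta\lor\bigvee_{l\ne k}\sigma_l)$ for all $k$, then $\sigma_k\vdash\mathsf{Kh}_i\theta$ for all $k$.*

*Proof.* We use induction on $t$. The case $t=1$ is trivial.

For $t=2$, we have $\sigma_1\vdash\Diamond\sigma_2$ and $\sigma_2\vdash\neg\sigma_1\land\Diamond\sigma_1$. By monotonicity, $\sigma_1\land\neg\Diamond(\neg\sigma_1\land\Diamond\sigma_1)$ is inconsistent. Since $\sigma_1$ is equivalent to $\mathsf K_i\sigma_1$, the axiom $\mathrm{Grz}_i(\mathsf K_i\sigma_1,\theta)$ gives $\sigma_1\vdash\Diamond\bot$, that is, $\sigma_1\vdash\mathsf{Kh}_i\theta$. The argument for $\sigma_2$ is symmetric.

For $t>2$, fix $l$ and apply the induction hypothesis to the other profiles, with $\theta\lor\sigma_l$ in place of $\theta$. This gives $\sigma_k\vdash\mathsf{Kh}_i(\theta\lor\sigma_l)$ for all $k\ne l$. Since $l$ was arbitrary, the case $t=2$ applies to every pair. ∎

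**Lemma 16.** *Let $d\le m$ and $1\le|C|\le n$. Let $\Theta_c$ $(c\in C)$ be MCSs that agree on $\Lambda_d$ and on $\mathsf K_i\Lambda_d$. Then there is an $i$-scene with layers $C$ that satisfies (S1), (S2) and the following, where $X_0$ is the $i$-cell of the root.*

1. *The root label in layer $c$ is the characteristic function of $\Theta_c$ on $\Sigma_d$. The other labels in $\{c\}\times X_0$ come in the same way from MCSs that are $\sim_i$-related to $\Theta_c$.*
2. *For $\chi\in\Sigma_d$, the row $\{c\}\times X_0$ affirms $\chi$ everywhere if $\mathsf K_i\chi\in\Theta_c$, and denies $\chi$ somewhere otherwise.*
3. *If a $j$-block affirms $\mathsf{Kh}_j\varphi$, and either $\psi=\bot$ or the block denies $\mathsf{Kh}_j\psi$, then $\mathsf K_j\varphi\land\neg\mathsf{Kh}_j\psi$ is a consistent demand of level below $d$.*

*Proof.* We build the tree from the root. Each node $x$ receives a *grade* $k$ and MCSs $\Theta(c,x)$. Its label $\lambda(c,x)$ is the characteristic function of $\Theta(c,x)$ on $\Sigma_k$. We maintain the invariant that, at a core node of grade $k$, the MCSs of all layers agree on $\Lambda_k$. The root has grade $d$ and carries the sets $\Theta_c$.

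Let $x$ have grade $k$, and let $j$ be any agent other than the mark of its incoming edge. Put $k'=d$ if $x$ is the root and $j=i$, and $k'=k-1$ otherwise. Suppose $k'\ge0$. For each $c$ and each $\chi\in\Sigma_{k'}$ with $\mathsf K_j\chi\notin\Theta(c,x)$, add a $j$-child $y$ of grade $k'$. Choose $\Theta(c,y)\sim_j\Theta(c,x)$ with $\chi\notin\Theta(c,y)$. In each other layer $c'$, proceed as follows.

- If $y$ is outside the core, put $\Theta(c',y)=\Theta(c',x)$.
- If $y$ is in the core, use (F2) to choose $\Theta(c',y)\sim_j\Theta(c',x)$ agreeing with $\Theta(c,y)$ on $\Lambda_{k'}$. The required agreement on $\mathsf K_j\Lambda_{k'}$ comes from the hypothesis if $x$ is the root and $j=i$, and from the invariant otherwise.

The choice $\chi=\bot$ always produces a child. Finally, give each core node of grade 0 one $j$-child with empty labels for each $j\notin{\uparrow}i$. The cells containing these last children carry no modal formulas. The result has the shape and size required by Definition 13, and (1) and (2) hold.

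Consider a $j$-block in which $\mathsf K_j\chi$ or $\mathsf{Kh}_j\chi$ is affirmed or denied. Its top node $x$ has some grade $k\ge1$ with $\chi\in\Sigma_{k-1}$. So every label in the block decides $\chi$. The MCSs in a row are $\sim_j$-related. Hence the row in layer $c$ affirms $\chi$ everywhere if $\mathsf K_j\chi\in\Theta(c,x)$, and by construction it denies $\chi$ somewhere otherwise. This gives (S1).

All MCSs in the block agree on the $\mathsf{Kh}_j$-formulas of $\Sigma$. Within a row, this is because these formulas are $j$-determined. Across rows, it follows from the invariant. So (S2) follows from `AxKtoKh`, and (3) follows from (F1) and `AxKhbot`. ∎

**Lemma 17.** *Every consistent demand belongs to $R^*$.*

*Proof.* We use induction on the level $d$. Fix $i$ and $\psi\in\Sigma_d$ with $\mathsf{Kh}_i\psi\in\Sigma$. Write $D(\varphi)$ for $\mathsf K_i\varphi\land\neg\mathsf{Kh}_i\psi$.

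Call an $i$-profile $\sigma$ *open* if $\sigma\vdash\neg\mathsf{Kh}_i\psi$. Call an open profile $\sigma$ *ready* if, for every $\mathsf{Kh}_i\chi\in\Sigma_d$ with $\sigma\vdash\mathsf{Kh}_i\chi$, either $D(\chi)\in R^*$ or $\sigma\land\mathsf K_i\chi$ is consistent.

*Claim A. Let $\sigma$ be ready, $\mathsf{Kh}_i\varphi\in\Sigma$ and $\varphi\in\Sigma_d$. If $\sigma\land\mathsf K_i\varphi$ is consistent, then $D(\varphi)\in R^*$.*

Let $C=\{\chi\in\Sigma_d\mid\sigma\land\mathsf K_i\chi\text{ is consistent}\}$. For each $\chi\in C$, choose an MCS $\Theta_\chi$ containing $\sigma\land\mathsf K_i\chi$. These sets agree on $\mathsf K_i\Lambda_d$, because $d\le m-1$. By (F2), we may replace them by $\sim_i$-related sets that also agree on $\Lambda_d$. This preserves $\sigma\land\mathsf K_i\chi$, which is $i$-determined.

Apply Lemma 16, and let every root label also deny $\mathsf{Kh}_i\psi$. This causes no conflict, since $\sigma$ is open. By Lemma 16(2), the scene displays $D(\varphi)$. It still satisfies (S2), because $\mathsf K_i\psi\notin\Theta_\chi$ for all $\chi\in C$.

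By Lemma 16(3) and the induction hypothesis, all demands called for in (S3) lie in $R^*$, except possibly those caused by the added denial. So suppose that $\mathsf{Kh}_i\chi$ is affirmed in the $i$-block of the root. Then $\mathsf{Kh}_i\chi\in\Sigma_d$ and $\sigma\vdash\mathsf{Kh}_i\chi$. By readiness, either $D(\chi)\in R^*$, or $\chi\in C$ and the row in layer $\chi$ affirms $\chi$ everywhere. Hence the scene is $R^*$-correct, and $D(\varphi)\in R^*$.

*Claim B. Every open profile is ready.*

Suppose not, and let $\sigma_1,\dots,\sigma_t$ be all the open profiles that are not ready. For each $k$, there is $\mathsf{Kh}_i\chi_k\in\Sigma_d$ such that $\sigma_k\vdash\mathsf{Kh}_i\chi_k$, $D(\chi_k)\notin R^*$, and $\sigma_k\land\mathsf K_i\chi_k$ is inconsistent. By Claim A, $\mathsf K_i\chi_k$ is also inconsistent with every ready profile. Therefore
$$\mathsf K_i\chi_k\ \vdash\ \mathsf{Kh}_i\psi\lor\bigvee_{l\ne k}\sigma_l.$$
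By `AxKhtoKhK` and monotonicity, $\sigma_k\vdash\mathsf{Kh}_i(\mathsf{Kh}_i\psi\lor\bigvee_{l\ne k}\sigma_l)$. Lemma 15 and `AxKhKh` now give $\sigma_k\vdash\mathsf{Kh}_i\psi$. This is impossible, since $\sigma_k$ is open and consistent.

A consistent demand $D(\varphi)$ of level $d$ is consistent with some open profile. The two claims therefore put it in $R^*$. ∎

**Theorem 18 (Completeness).** *For every pattern $\mathcal G$, the following are equivalent:*

1. *$\varphi_0$ is satisfiable in $\mathrm{FD}(\mathcal G)$;*
2. *$\varphi_0$ is consistent in $\mathbb S(\preceq)$;*
3. *$\varphi_0$ is consistent in $\mathbb S_m(\preceq)$;*
4. *some $R^*$-correct scene has a root label that affirms $\varphi_0$.*

*Hence $\mathbb S(\preceq)$ is sound and complete over $\mathrm{FD}(\mathcal G)$. Moreover, for each $m\ge1$, every valid formula of modal depth at most $m$ is derivable in $\mathbb S_m(\preceq)$.*

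*Proof.* Theorem 12 gives (1)⇒(2), and (2)⇒(3) is trivial. For (3)⇒(4), apply Lemma 16 with any agent $i$, with $d=m$, and with a single MCS containing $\varphi_0$. The scene is $R^*$-correct by Lemma 17. For (4)⇒(1), apply Lemma 14 to the model obtained at the end of Section 4.1. ∎

**Corollary 19.** *Let $\mathcal G$ and $\mathcal G'$ be patterns with preorders $\preceq$ and $\preceq'$. The logic of $\mathrm{FD}(\mathcal G)$ is contained in that of $\mathrm{FD}(\mathcal G')$ iff ${\preceq}\subseteq{\preceq'}$.*

*Proof.* The direction from right to left follows from Theorem 18. For the converse, suppose $i\preceq j$ but $i\not\preceq'j$. Formula (1), with $i,j$ in place of $1,2$, is derivable in $\mathbb S(\preceq)$.

Take the deterministic model of Example 1. Let only $j$ confuse $t$ and $t'$, and let all three actions be owned by exactly the agents $l$ with $i\preceq'l$. This model has perfect recall, respects the inclusions given by $\preceq'$, and refutes the formula at $s$. By Theorem 12, the formula is not derivable in $\mathbb S(\preceq')$. By Theorem 18, it is not valid over $\mathrm{FD}(\mathcal G')$. ∎

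**Theorem 20.** *For every pattern $\mathcal G$, satisfiability over $\mathrm{FD}(\mathcal G)$ is PSPACE-complete.*

*Proof.* Given $R$, we can search for an $R$-correct scene that displays a given demand, or that affirms $\varphi_0$ at the root. We guess its cells in depth-first order. A cell has at most $n^2+1$ nodes, each with at most $n$ labels. Each correctness condition concerns only one cell, taken across the layers. Only the cells along the current branch need to be stored, and the height is at most $m+2$.

By Savitch's theorem, this test is in PSPACE. Polynomially many such tests compute $R^*$, and one more decides condition (4) of Theorem 18.

For hardness, every finite S5 model is a member of $\mathrm{FD}(\mathcal G)$ with no actions. With at least two agents, S5 has the finite model property and PSPACE-hard satisfiability [6]. ∎

## 5 Finite axiomatizability

The axioms of $\mathbb S(\preceq)$ have unbounded span. We now show that this cannot be avoided once there is an inclusion between distinct agents, which we name 1 and 2.

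**Lemma 21.** *If $1\preceq2$, then for every $m\ge1$ some axiom of $\mathbb S(\preceq)$ is not derivable in $\mathbb S_m(\preceq)$.*

*Proof.* We use an auxiliary infinite structure in which $\mathsf{Kh}_j$ is interpreted directly, without plans.

Its points are the pairs $(t,x)$ with $t\in\mathbb N$ and $0\le x\le m$, together with $(t,m+1)$ for odd $t$. For each *time* $t$, the points form a path. Whenever both points exist, $(t,x)$ and $(t,x+1)$ are indistinguishable for agent 2 if $x$ is even, and for agent 1 if $x$ is odd. There is no other uncertainty. The *position* of a belief state is its least second coordinate. The 1-belief states at position 0 are the singletons $\{(t,0)\}$.

Let $B$ and $B'$ be $j$-belief states with the same position, at times $t$ and $t'$. If $j=1$ and the position is 0, say that $B$ *sees* $B'$ when $t'\ge t$. In all other cases, say that $B$ sees $B'$ when $t'\le t$. Let $\mathsf{Kh}_j\varphi$ hold on $B$ iff $B$ sees a belief state satisfying $\mathsf K_j\varphi$.

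Seeing is a partial order. By the remark after Theorem 6, the formulas that are true everywhere under all valuations include the axioms of $\mathbb{SLKHC}$ and are closed under its rules.

*Claim. Under any valuation, if $\rho$ is an ability formula and $x+\mathrm{span}(\rho)\le m$, then the truth value of $\rho$ at $(t,x)$ is eventually constant in $t$.*

We use induction on $\rho$. For $x\le m$, the position of the $j$-belief state of $(t,x)$ does not depend on $t$. So the truth value of $\mathsf{Kh}_j\varphi$ at $(t,x)$ is monotone in $t$, in one direction or the other. The Boolean cases are immediate. For $\mathsf K_j\rho'$ we have $x<m$. The second coordinates in the $j$-belief state of $(t,x)$ are then independent of $t$ and at most $x+1$, so the induction hypothesis applies. This proves the claim.

Next we show that $\mathrm{Grz}_j(\alpha,\theta)$ is true everywhere when $\alpha=\mathsf K_j\rho$ and $\rho$ has span at most $m$. Let $B$ satisfy $\alpha$. If $B$ satisfies $\mathsf{Kh}_j\theta$, the consequent holds by monotonicity.

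Otherwise, $\mathsf K_j\theta$ fails on everything that $B$ sees. On these belief states, $\Diamond$ acts on $j$-determined formulas as the ordinary diamond for seeing. It therefore suffices to find an $\alpha$-belief state $B^*$, seen by $B$, beyond which $\alpha$ cannot become false and then true again.

- If seeing goes backwards in time, take the earliest $\alpha$-belief state that $B$ sees.
- If seeing goes forwards, then $\alpha$ is eventually constant by the claim. Take a sufficiently late belief state if $\alpha$ is eventually true, and the last $\alpha$-belief state if it is eventually false.

So every theorem of $\mathbb S_m(\preceq)$ is true everywhere under all valuations.

Now let $p$ hold exactly at the points $(t,m+1)$. Let $j\in\{1,2\}$ be the agent who distinguishes $(t,m)$ from $(t,m+1)$. Then $\mathsf{Kh}_jp$ also holds exactly at these points. Put
$$\alpha=\mathsf K_1(\hat{\mathsf K}_2\hat{\mathsf K}_1)^{m+1}\mathsf{Kh}_jp.$$
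This formula holds at $(t,0)$ iff $t$ is odd. Consequently $\mathsf{Kh}_1(\neg\alpha\land\mathsf{Kh}_1\alpha)$ holds at every $(t,0)$, and $\mathrm{Grz}_1(\alpha,\bot)$ fails at $(1,0)$. Since $\{1,2\}\subseteq{\uparrow}1$, this formula is an axiom of $\mathbb S(\preceq)$. ∎

**Theorem 22.** *Let $\mathcal G$ be a pattern. With the rules of $\mathbb{SLKHC}$, the following are equivalent:*

1. *the logic of $\mathrm{FD}(\mathcal G)$ is finitely axiomatizable;*
2. *it is axiomatizable by a set of formulas of bounded modal depth;*
3. *there are no distinct agents $i,j$ with $i\preceq j$.*

*Proof.* The implication (1)⇒(2) is trivial. For (2)⇒(3), suppose the axioms have depth at most $m$, where $m\ge1$. By Theorem 18 they are derivable in $\mathbb S_m(\preceq)$. So this system derives every valid formula, and Lemma 21 gives (3).

For (3)⇒(1), we show that the axioms $\mathrm{Grz}_i(\mathsf{Kh}_ip,q)$, one for each agent, suffice over $\mathbb{SLKHC}$. They are valid by Theorem 12. For completeness, only the case $t=2$ of Lemma 15 needs a new proof.

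Since ${\uparrow}i=\{i\}$, every formula in $\Lambda_k$ or $\mathsf K_i\Lambda_k$ is equivalent to one in $\Lambda_0$. So two distinct profiles disagree on some $\mathsf{Kh}_i\chi$. Say $\sigma_1\vdash\mathsf{Kh}_i\chi$ and $\sigma_2\vdash\neg\mathsf{Kh}_i\chi$, and put $\alpha=\mathsf{Kh}_i\sigma_1$. Then $\sigma_1\vdash\alpha\vdash\mathsf{Kh}_i\chi$. Together with $\sigma_2\vdash\Diamond\sigma_1$, this gives $\sigma_2\vdash\neg\alpha\land\Diamond\alpha$.

If $\beta$ is $i$-determined and $\beta\vdash\Diamond\gamma$, then $\mathsf K_i(\theta\lor\beta)\vdash\Diamond\gamma$, and so $\Diamond\beta\vdash\Diamond\gamma$ by (F1). Hence
$$\alpha\vdash\Diamond\sigma_1\vdash\Diamond\sigma_2\vdash\Diamond(\neg\alpha\land\Diamond\alpha).$$
The instance $\mathrm{Grz}_i(\alpha,\theta)$ now gives $\sigma_1\vdash\alpha\vdash\Diamond\bot$. It follows that $\sigma_2\vdash\Diamond\sigma_1\vdash\Diamond\bot$ as well. ∎

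## 6 Conclusion

We have determined how Boolean constraints on the action sets affect the logic of knowing how under perfect recall. Over finite models they have no effect. Over finite deterministic models, exactly the implied inclusions matter. An inclusion prevents a cycle of one agent's actions from changing what she knows about the other's know-how, at any depth of their mutual knowledge. Expressing this takes infinitely many axioms, although satisfiability stays in PSPACE.

Several questions remain. Theorem 22 excludes axiomatizations of bounded modal depth, but we do not know whether finitely many propositional letters suffice. Lemma 10 extends to ability formulas with common knowledge among the agents in $G$, whereas our completeness proof relies on trees of bounded height. It would also be useful to treat infinite models whose epistemic components are all finite, since iterated updates in dynamic epistemic logic generate such models.
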